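# The Exact Depth of Mean-Aggregation GCNs for Community Labeling in Two-Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many layers a Graph Convolutional Network (GCN) needs to label two communities whose feature laws first differ in their moments of order $k$. We work in the symmetric two-block model with mean degree $d\to\infty$, $d=n^{o(1)}$. The two laws are fixed, have all their moments, and dominate a multiple of Lebesgue measure on some ball. The GCN starts by averaging the raw features, and its parameters do not depend on the realized graph.

On directed graphs, a vanishing error is possible exactly from depth $L_*=k$. With $k-2$ layers or fewer, no width and no non-linearity beats chance in the limit. On undirected graphs, backtracking walks collapse this hierarchy to $L_*=\min(k,3)$. We compute the limiting optimal error at every fixed depth. ReLU networks of width two reach both thresholds, and a total Lipschitz constant of order $d^{(L_*-1)/2}$ is necessary and sufficient to output the labels. As a consequence, there is a directed task that an untrained Interferometric Graph Transform solves, and on which every GCN of fixed depth is asymptotically at chance.

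## 1 Introduction

A Graph Convolutional Network (GCN) [2] alternates two operations: it averages the features over each neighborhood, then it applies a learned map at each node. The first average acts on the raw features. This removes noise when the communities have different means. It also pushes every feature law toward a Gaussian, and so it weakens all other differences between communities.

Grinsztajn, Leconte, Preux and Oyallon [1] designed the Interferometric Graph Transform (IGT) for community labeling around this concern. The IGT takes the modulus of a high-pass signal before averaging it. On two centered Gaussian communities with different variances, they observe that it outperforms a supervised GCN, and they attribute this to smoothing. This raises a basic question: what does the first average destroy, and how much depth does it take to get it back?

We answer this question for the symmetric two-block model with diverging, subpolynomial degree $d$, under a regularity assumption on the features (Sec. 3.1). Let $k$ be the first order at which the moments of the two feature laws differ. For finite $k\ge3$, the best GCN of depth $L$ behaves asymptotically as follows.

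| Graph | Error $1/2$ | Explicit error in $(0,1/2)$ | Error $0$ | Lipschitz constant needed |
|---|---|---|---|---|
| Directed | $L\le k-2$ | $L=k-1$ | $L\ge k$ | $d^{(k-1)/2}$ |
| Undirected | $L=1$ | $L=2$ | $L\ge3$ | $d$ |

On a directed graph, a GCN thus gains one moment per layer. The obstacle is not the size of the receptive field, since the raw features of the immediate neighbors already determine the label with high probability.

A simple count predicts the first row. A normalized average of $d$ features has a $k$-th cumulant of order $d^{1-k/2}$. A network of depth $L$ collects about $d^{L-1}$ such averages, which suggests a signal-to-noise ratio $d^{(L+1-k)/2}$.

This count ignores that the averages share terms, and the second row shows that it can fail. On an undirected graph, the feature of a node enters the averages of all its neighbors. The next layer sends these contributions back, and the node recovers its own feature up to a Gaussian noise of constant size. We call this the *echo*. The main step in our lower bounds is to show that the overlaps in a directed graph cannot be exploited in any such way.

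Sec. 3.1 defines the model. Sec. 3.2 gives the depth thresholds, Sec. 3.3 the size of the weights, and Sec. 3.4 the estimates behind them. Sec. 4 compares GCNs with the IGT. The proofs for Sec. 3 are in the Appendix.

## 2 Related Work

The IGT [3, 1] descends from the expected scattering of Mallat and Waldspurger [4]. The theory in [1] concerns the concentration of the IGT around its expected version, while its comparison with GCNs is numerical. We prove lower bounds for the GCN side of that comparison.

The closest line of work studies graph convolutions on block models with node features; see [5] for a survey. Baranwal, Fountoulakis and Jagannath quantify the benefit of averaging for Gaussian mixtures [6]. For an XOR mixture, they point out that a convolution in the first layer collapses the class means [7]. That is an instance of the case $k=2$. Bayes-optimal non-linear propagation is studied in [8, 9], for architectures that transform the features before aggregating them. Large-graph limits [10] and oversmoothing results [11] concern fixed or bounded weights. Our depth bounds place no restriction on the weights.

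Another line of work concerns worst-case expressivity, through the limits of mean aggregation [12, 13] or through depth-width tradeoffs [14]. Dehmamy, Barabási and Yu [15] relate depth to moments of the adjacency matrix, which are different objects from our moments of the features. To our knowledge, the thresholds $k$ and $\min(k,3)$ and the critical errors are new.

Several of our tools are classical. We use the tree approximation of block models [16], Edgeworth expansions [17], Lindeberg's replacement method, and local asymptotic normality [18]. We integrate by parts along a smooth component of a law, as Bally and Caramellino do [19]. The echo is a form of the Onsager term of approximate message passing [20].

## 3 Framework

**Notations.** We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\Rightarrow$ for convergence in law. The vector $G$ is standard Gaussian in $\mathbb R^P$, with density $\phi$, and $\Phi$ is the scalar Gaussian distribution function. The Bayes error between two laws is $\mathcal B(\nu_+,\nu_-)=\frac12\int\min(d\nu_+,d\nu_-)$. A quantity is *negligible* if it is $\mathcal O(d^{-a})$ for every $a$. Unless stated otherwise, constants may depend on the feature laws, on $\lambda$ and on $L$. In lower bounds they never depend on the maps of the network.

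### 3.1 Definition of the graph model and of the GCN

The $n$ nodes have independent uniform labels $s_i\in\{\pm1\}$. Fix $\lambda\in[-1,1]\setminus\{0\}$, and let $d\to\infty$ with $d=n^{o(1)}$. This includes the regime $d\asymp\log n$ of [1]. A node $j\ne i$ belongs to the neighborhood $\mathcal N(i)$ with probability
$$(1+\lambda s_is_j)\,d/n .$$
Given the labels, these events are independent over ordered pairs in the *directed* model. In the *undirected* model they are symmetric, and independent over unordered pairs.

Given the labels and the graph, the rows $X_i\sim\mu_{s_i}$ of $X\in\mathbb R^{n\times P}$ are independent. We assume throughout:

**(H)** The laws $\mu_+\ne\mu_-$ are fixed and have finite moments of all orders. Each dominates a positive multiple of Lebesgue measure on some ball.

We use mean aggregation with self-loops:
$$(AH)_i=\frac{H_i+\sum_{j\in\mathcal N(i)}H_j}{1+|\mathcal N(i)|}.$$
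A *GCN of depth $L$* computes
$$H^0=X,\qquad H^l=\sigma_l(AH^{l-1}),\quad 1\le l\le L .$$
The $\sigma_l$ are arbitrary Borel maps between Euclidean spaces, applied row by row, and $\sigma_L$ takes values in $[-1,1]$. They may depend on $n,d,\lambda,\mu_\pm$, but not on the realized graph, labels or features. This covers any training on independent data.

The *gain* of the network is $\Lambda=\prod_l\mathrm{Lip}(\sigma_l)$. A *ReLU GCN* has layers $z\mapsto(zW_l+b_l)_+$, with an affine readout after the last one. For a fixed node $o$, we set
$$\mathrm{err}_L=\inf\ \mathbb P(\operatorname{sign}H^L_o\ne s_o),$$
where the infimum is over all GCNs of depth $L$.

Some smoothness is needed in (H). If $\lambda=1$, $\mu_+$ lives on the rationals and $\mu_-$ has a density, then one layer finds the label by testing rationality.

Affine maps of the features commute with $A$. We may thus assume that $\bar\mu=(\mu_++\mu_-)/2$ is centered with identity covariance, which changes gains by a constant factor only. Set
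$$\delta=(\mu_+-\mu_-)/2,\qquad \mu_t=\bar\mu+t\delta\quad(-1\le t\le1).$$
Let $k\in\{1,2,\dots,\infty\}$ be the first order at which $\Delta=\int x^{\otimes k}\,\delta(dx)$ is nonzero. For finite $k$, define
$$\psi=\frac{(-1)^k}{k!}\,\frac{\langle\Delta,\nabla^k\phi\rangle}{\phi},\qquad \theta=\frac{|\lambda|^{k-1}\|\Delta\|}{\sqrt{k!}} .$$
The Hermite polynomial $\psi$ is orthogonal in $L^2(\phi)$ to the polynomials of degree less than $k$. Its squared norm in this space is $\|\psi\|^2=\|\Delta\|^2/k!$. When $k=\infty$, all estimates below hold with $k$ replaced by any integer at least $4$, and with $\Delta=0$.

### 3.2 Depth thresholds

**Theorem 1.** *Consider the directed model under (H), and fix $L\ge1$.*

1. *If $L\le k-2$, then $\mathrm{err}_L=\frac12-\mathcal O(d^{(L+1-k)/2})$.*
2. *If $L=k-1$, then $\mathrm{err}_L\to\Phi(-\theta)$ when $k\ge3$, and $\mathrm{err}_L\to\mathcal B\big(N(0,I+\lambda\Delta),N(0,I-\lambda\Delta)\big)$ when $k=2$.*
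3. *If $L\ge k$, then $\mathrm{err}_L\to0$.*

The next theorem shows that symmetric edges remove this hierarchy.

**Theorem 2.** *Consider the undirected model under (H), and fix $L\ge1$.*

1. *If $L=1$, then $\mathrm{err}_1$ has the same limit as in the directed model.*
2. *If $L=2$ and $k\ge3$, then $\mathrm{err}_2\to\mathcal B(\nu_+,\nu_-)\in(0,\frac12)$, where*
$$\nu_s=\big(\mu_s*N(0,I)\big)\otimes N\big(s\theta\,\mathbf 1_{k=3},1\big).$$
3. *If $L\ge\min(k,3)$, then $\mathrm{err}_L\to0$.*

Our proofs of the lower bounds only use that the output is a function of the $L$-hop neighborhood graph and of the rows of $AX$ within $L-1$ hops. They therefore allow attention or skip connections after the first average, provided that the raw features are not used again.

**Remark (neighbor sampling).** Start from an undirected model of mean degree $d'\le n/2$, with $\log d'/\log d\to\infty$. Let each node keep each of its neighbors independently with probability $d/d'$, in the spirit of [21]. Sampling removes the echo, and Theorem 1 applies to the sampled graph.

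### 3.3 Size of the weights

Set $L_*=k$ in the directed model and $L_*=\min(k,3)$ in the undirected one.

**Theorem 3.** *Assume (H) and $L_*<\infty$, and fix $L\ge1$.*

1. *If $L\ge L_*$, there is a ReLU GCN of width two and gain $\mathcal O(d^{(L_*-1)/2})$ such that $\mathbb P(H_o^L=s_o)\to1$.*
2. *Uniformly over all GCNs of depth $L$,*
$$|\mathbb E[s_oH^L_o]|\le C\Lambda\,d^{-(L_*-1)/2}+o(1).$$
*In the undirected model, neither $C$ nor the $o(1)$ term depends on $L$.*

Thus extra layers do not compensate for small weights, and extra width does not compensate for missing layers.

### 3.4 Tree model and comparison bounds

Consider the following tree, rooted at $o$. Each vertex $j$ has $D_j\sim\mathrm{Poisson}(d)$ children. The root label is uniform, and each child copies the label of its parent with probability $(1+\lambda)/2$. Features are drawn as above. In the directed model, $\mathcal N(j)$ is the set of children of $j$. In the undirected model it also contains the parent of $j$.

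We write $|j|$ for the depth of $j$. The unlabeled tree, or *shape*, is independent of $s_o$. A shape of height $L$ is *regular* if $|D_j-d|\le d^{3/4}$ whenever $|j|<L$.

**Lemma 1.** *For fixed $L$, the labeled neighborhood on which $H_o^L$ depends can be coupled with the first $L$ generations of this tree. Outside an event of negligible probability, the two coincide and the shape is regular.*

For $|j|<L$, let
$$S_j=X_j+\sum_{c\text{ child of }j}X_c .$$
In the directed model, $H_o^L$ is a function of the shape and of $S=(S_j)_{|j|<L}$. The following proposition controls the joint law of all these overlapping sums.

**Proposition 1.** *Fix a regular shape of height $L$. For $t=(t_i)$ with entries in $[-1,1]$, let $\mathbb P_t$ be the law of $S$ when the $X_i\sim\mu_{t_i}$ are independent.*

* *(a) If $t$ and $t'$ differ only at depths at most $m\le L$, then $\|\mathbb P_t-\mathbb P_{t'}\|_{TV}\le Cd^{(m+1-k)/2}$.*
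* *(b) Adding a vector $x$ to $S_o$ alone changes $\mathbb P_t$ by at most $C(1+\|x\|)d^{-1/2}$ in total variation.*
* *(c) If a real function $F$ of $S$ is $\ell_i$-Lipschitz in $X_i$ for each $i$, then $|\mathbb E_tF-\mathbb E_{t'}F|\le Cd^{-(k-1)/2}\sum_i\ell_i$ for all $t,t'$.*

*Parts (a) and (b) still hold when $X_o$ is frozen to an arbitrary value.*

The next two propositions show how a GCN collects the information that remains. In the directed case, it accumulates a small bias.

**Proposition 2.** *On the directed tree, let $3\le k<\infty$, and let $f:\mathbb R^P\to\mathbb R$ be continuous with polynomial growth. There is a deterministic $b=b(d)$ such that, given $s_o$,*
$$d^{(k-2)/2}\Big(\big(A^{k-2}f(\sqrt d\,AX)\big)_o-b\Big)\Rightarrow N\Big(s_o\lambda^{k-1}\,\mathbb E[f(G)\psi(G)],\ \operatorname{Var}f(G)\Big).$$

In the undirected case, the feature of the root comes back.

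**Proposition 3.** *On the undirected tree, let $k\ge3$, and let $f$ be a vector-valued polynomial with Jacobian $f'$. There is a deterministic $b=b(d)$ such that, given $s_o$,*
$$\sqrt d\,\Big(\big(Af(\sqrt d\,AX)\big)_o-b\Big)\Rightarrow\mathbb E[f'(G)]\,X_o+s_o\lambda^2\,\mathbf 1_{k=3}\,\mathbb E[f(G)\psi(G)]+G_f,$$
*where $G_f\sim N(0,\operatorname{Cov}f(G))$ is independent of $X_o$. For $f(z)=z$ we have $b=0$, so that $d\,(A^2X)_o\Rightarrow\mu_{s_o}*N(0,I)$.*

## 4 Synthetic Examples

With the averaging operator $A$ and a unit vector $w$, the order-one IGT coefficient of [1] is $A|(I-A)Xw|$.

**Proposition 4.** *In either model, assume (H), $k\ge2$ and $\int|\langle w,x\rangle|\,\delta(dx)\ne0$. Then a fixed threshold on $(A|(I-A)Xw|)_o$ has vanishing error.*

*Proof.* Use Lemma 1 with $L=2$. Both laws are centered, so on a regular shape $(AX)_j$ is $\mathcal O(d^{-1/2})$ in $L^1$ for $|j|\le1$. Given $s_o$, the features of the children of $o$ are i.i.d. with law $\mu_{\lambda s_o}$. The coefficient thus converges in probability to $\int|\langle w,x\rangle|\,\mu_{\lambda s_o}(dx)$, and this limit determines $s_o$. ∎

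The synthetic example of [1] has $k=2$ and $\lambda=1$. In our asymptotic version of it, the IGT succeeds with a bounded Lipschitz constant. A two-layer GCN also succeeds, but a GCN of any depth needs a gain of order $\sqrt d$ to output the labels. Other laws give a much larger gap.

**Corollary 1.** *There are two laws on $\mathbb R$ satisfying (H) with the following properties.*

* *In both models, the order-one IGT with $w=1$ has vanishing error.*
* *In the directed model, $\mathrm{err}_L\to\frac12$ for every fixed $L$.*
* *In the undirected model, GCNs of gain $o(d)$ satisfy $\mathbb E[s_oH_o^L]\to0$, whatever their depth.*

*Proof.* Let $g$ be a Schwartz function whose Fourier transform $\hat g$ is even, nonnegative, nonzero and supported away from $0$. Then $g$ is real and even, and all its moments vanish. The densities proportional to $\phi+|g|\pm g$ satisfy (H), with $k=\infty$. Since $\pi|x|=\int(1-\cos\omega x)\,\omega^{-2}d\omega$,
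$$\int|x|\,g(x)\,dx=-\frac1\pi\int\frac{\hat g(\omega)}{\omega^2}\,d\omega\ne0 .$$
We conclude with Proposition 4 and Theorems 1 and 3. ∎

## 5 Conclusion

We have computed the cost of averaging before the first non-linearity, in two-block models with diverging subpolynomial degree and features satisfying (H). On directed graphs, each further matching moment costs one layer and a factor $\sqrt d$ in the weights. On undirected graphs, the echo caps the cost at three layers and a factor $d$. The IGT avoids both costs whenever a mean absolute deviation separates the communities.

Our results concern the best possible parameters, and we do not know whether gradient descent finds them. We also leave open the symmetric normalization used in [1, 2], polynomial degrees, and graphs in which only some edges are reciprocated.

## 6 Appendix

### 6.1 Proofs of the comparison bounds

**Proof of Lemma 1.** Condition on the labels. Outside an event of negligible probability, each community has $n/2+\mathcal O(n^{2/3})$ nodes. Explore the graph breadth first from $o$, revealing $\mathcal N(i)$ for every $i$ at depth less than $L$. Stop if a number of children falls outside $[d-d^{3/4},d+d^{3/4}]$. At most $\mathcal O(d^L)$ nodes are discovered.

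At each step, the numbers of new neighbors in the two communities are independent binomials. They are within $\mathcal O(dn^{-1/3})$ in total variation of Poisson variables with means $(1\pm\lambda)d/2$. An edge to an already discovered node has probability $\mathcal O(d^{L+1}/n)$, apart from the edge to the parent in the undirected model. A Poisson$(d)$ variable leaves the above interval with probability at most $2e^{-\sqrt d/3}$. A union bound concludes, since $d=n^{o(1)}$.

For the sampled graph of Sec. 3.2, the only change is that the edge back to the parent has probability $d/d'$, which is negligible. We obtain the directed tree. ∎

**Proof of Proposition 1.** Write $S=BX$, where $B$ is a matrix indexed by vertices. Let $F$ be a function of $S$, which we view as a function of $X$. We assume $|F|\le1$ in (a) and (b).

*Step 1: shifts along a smooth component.* Let $\rho$ be the probability density proportional to $\exp(-1/(r^2-\|u\|^2))$ on the ball of radius $r$. For each multi-index $\gamma\ne0$, the ratio $\partial^\gamma\rho/\rho$ is centered and square integrable under $\rho$.

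Each $\mu_t$ dominates $\mu_+/2$ or $\mu_-/2$. By (H), there are $r,\alpha>0$ such that each $\mu_t$ dominates $\alpha$ times a translate of $\rho$. We can therefore *mark* each vertex independently with probability $\alpha$, so that a marked vertex $c$ has feature $a_c+U_c$, with $a_c$ deterministic and $U_c\sim\rho$. Unmarked features are drawn from the remaining part of the law.

Let $v$ be a real vector supported on marked vertices, and let $\mathbb E_U$ integrate only the $U_c$ with $v_c\ne0$. Set $\Psi(y)=\mathbb E_UF(X+v\otimes y)$ for $y\in\mathbb R^P$. Moving the shift onto the densities and differentiating gives
$$\partial^\gamma\Psi(y)=\mathbb E_U\big[F(X+v\otimes y)\,W_\gamma\big],\qquad W_\gamma=\partial_z^\gamma\prod_c\frac{\rho(U_c-v_cz)}{\rho(U_c)}\Big|_{z=0}.\tag{1}$$
By the Leibniz rule, $W_\gamma$ is a sum over the decompositions $\gamma=\sum_c\gamma_c$. Each term is a bounded coefficient times $\prod_c v_c^{|\gamma_c|}(\partial^{\gamma_c}\rho/\rho)(U_c)$. Terms with different sets $\{c:\gamma_c\ne0\}$ are orthogonal, and each set carries a bounded number of terms. Hence, for $\gamma\neq0$,
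$$\mathbb E_UW_\gamma=0,\qquad\mathbb E_UW_\gamma^2\le C\sum_{(\gamma_c)}\prod_cv_c^{2|\gamma_c|}\le C\|v\|^{2|\gamma|}.\tag{2}$$

*Step 2: imitating one feature by a small shift of many others.* Let $e_c$ denote the coordinate vectors. Set $u_c=0$ when $|c|=L$. When $|j|<L$ and $j$ has $m_j$ marked children, set
$$u_j=\frac1{m_j}\sum_{c\text{ marked child of }j}(e_c-u_c).$$
For a child $c$ of $j$, we have $Be_c=e_j+\mathbf 1_{|c|<L}\,e_c$. By induction from the leaves, $Bu_j=e_j$, and $u_j$ is supported on marked strict descendants of $j$. The summands have disjoint supports, so $\|u_j\|^2\le2/m_j$ as soon as all the counts involved are at least $2$.

For a vertex $i$ with parent $j$, let $u_j^{(i)}$ be defined like $u_j$, but using only the marked children other than $i$. Set $v_i=u_j^{(i)}+u_i$. For the root, set $v_o=u_o$.

Let $\mathcal G_i$ be the event that every non-leaf vertex in the subtree of $j$ has at least $\alpha d/4$ marked children other than $i$. For $i=o$ we use the whole tree. This event is independent of $X_i$, and its complement has negligible probability. On $\mathcal G_i$,
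$$Bv_i=Be_i,\qquad (v_i)_i=0,\qquad\|v_i\|^2\le C/d .\tag{3}$$
Taking $v=u_o$ and $|\gamma|=1$ in (1) and (2) proves (b).

*Step 3: replacing one law.* Let $X^{i\to x}$ be $X$ with its row $i$ replaced by $x$. Since $\mu_{t_i}$ is affine in $t_i$,
$$\partial_{t_i}\mathbb E_tF=\int\mathbb E_tF(X^{i\to x})\,\delta(dx).$$
On $\mathcal G_i$, (3) gives $F(X^{i\to x})=F(X+v_i\otimes(x-X_i))$. Applying $\mathbb E_U$ turns this into $\Psi(x-X_i)$, with $v=v_i$.

Expand $\Psi$ at $0$ to order $R=2L+k$. By (1) and (2), the remainder is $\mathcal O(\|x-X_i\|^Rd^{-R/2})$. The measure $\delta$ annihilates polynomials of degree less than $k$, so
$$\partial_{t_i}\mathbb E_tF=\mathbb E[F\,\Gamma_i]+\mathcal O(d^{-R/2}),\qquad \Gamma_i=\mathbf 1_{\mathcal G_i}\sum_{k\le|\gamma|<R}\frac{W_\gamma}{\gamma!}\int(x-X_i)^\gamma\,\delta(dx).$$
By (2) and (3), $\Gamma_i$ is centered and $\|\Gamma_i\|_{L^2}\le Cd^{-k/2}$. For $i\ne o$, it depends only on the marks and features of the strict descendants of the parent of $i$.

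*Step 4: summation.* Differentiate along the segment from $t$ to $t'$. For each vertex $j$, the sum $\sum_{i\text{ child of }j}(t_i'-t_i)\Gamma_i$ is centered, with $L^2$ norm at most $Cd^{1-k/2}$. These sums are independent for distinct $j$ of the same depth. There are $\mathcal O(d^{l-1})$ vertices at depth $l-1$, so for $l\ge1$,
$$\Big\|\sum_{|i|=l}(t_i'-t_i)\Gamma_i\Big\|_{L^2}\le Cd^{(l-1)/2}\,d^{1-k/2}=Cd^{(l+1-k)/2}.$$
The root contributes $\mathcal O(d^{-k/2})$, and so does the sum of all the remainders. Summing over $l\le m$ proves (a). No shift uses the coordinate $o$, so (a) and (b) are unaffected by freezing $X_o$.

*Step 5: Lipschitz functions.* On $\mathcal G_i$, the map $y\mapsto F(X+v_i\otimes y)=F(X+e_i\otimes y)$ is $\ell_i$-Lipschitz. By (1) and (2), the derivatives of $\Psi$ of order $k-1$ are $C\ell_id^{-(k-1)/2}$-Lipschitz. Taylor's formula then bounds the contribution of $\mathcal G_i$ to $\partial_{t_i}\mathbb E_tF$ by $C\ell_id^{-(k-1)/2}$. The complement contributes at most $C\ell_i\,\mathbb P(\mathcal G_i^c)$, because $\delta$ has total mass zero. Summing over $i$ proves (c). ∎

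### 6.2 Proofs of the limit laws

We use the Edgeworth expansion in total variation ([17, Theorem 19.5]; see also [19]).

**Fact.** *Consider a centered law on $\mathbb R^P$ with identity covariance, finite moments of all orders and a nonzero absolutely continuous part. For each $R\ge0$, the law of the sum of $D$ independent copies, divided by $\sqrt D$, is within $o(D^{-R/2})$ in total variation of the signed density*
$$\phi\Big(1+\sum_{r=1}^RD^{-r/2}p_r\Big).$$
*The polynomial $p_r$ depends only on the cumulants $\kappa_3,\dots,\kappa_{r+2}$. The last of these enters only through the additive term $(-1)^{r}\langle\kappa_{r+2},\nabla^{r+2}\phi\rangle/((r+2)!\,\phi)$.*

Let $k\ge3$. Write $Q_{D,t}$ for the law of the normalized sum of $D$ copies of $\mu_t$, and $q_{D,t}$ for its expansion. We only use $t\in\{0,\pm\lambda\}$. The cumulants of $\mu_t$ of order less than $k$ do not depend on $t$, and $\kappa_k(\mu_t)=\kappa_k(\bar\mu)+t\Delta$. Thus, for $R\ge k$,
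$$q_{D,t}-q_{D,0}=\phi\,\big(tD^{1-k/2}\psi+D^{(1-k)/2}\pi_{D,t}\big),\tag{4}$$
where $\pi_{D,t}$ is a polynomial with bounded degree and bounded coefficients.

**Lemma 2.** *Let $k\ge3$, $s=\pm1$ and $|D-d|\le d^{3/4}$. Let $\xi\sim Q_{D,\lambda s}$.*

*(a) Fix $x\in\mathbb R^P$ and $a>0$. The law of $\xi+x/\sqrt D$ is within $\mathcal O(d^{-a})$ in total variation of $(1+g)Q_{D,0}$, where $\int g\,dQ_{D,0}=0$ and, uniformly in $z$,*
$$g(z)=\Big(\frac{\langle x,z\rangle}{\sqrt D}+\frac{\lambda s\,\psi(z)}{D^{k/2-1}}\Big)\mathbf 1_{\|z\|\le\log d}+\mathcal O\Big(\big(\mathbf 1_{x\ne0}\,d^{-1}+d^{(1-k)/2}\big)\log^Cd\Big).$$

*(b) Let $Z\sim\mu_s$ be independent of $\xi$, let $f$ be continuous with polynomial growth, and let $c_D\to1$. Then*
$$\frac12\sum_{s=\pm1}s\,\mathbb Ef\big(c_D(\xi+Z/\sqrt D)\big)=d^{1-k/2}\big(\lambda\,\mathbb E[f(G)\psi(G)]+o(1)\big).$$

*Proof.* (a) Take $R\ge2a+k$. On the ball $\|z\|\le\log d$, we have $q_{D,0}/\phi=1+\mathcal O(d^{-1/2}\log^Cd)$. On this ball, set
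$$g_0(z)=\frac{q_{D,\lambda s}(z-x/\sqrt D)}{q_{D,0}(z)}-1,$$
and set $g_0=0$ outside. The stated expansion holds for $g_0$, by (4) and the identity
$$\phi(z-x/\sqrt D)/\phi(z)=\exp\big(\langle x,z\rangle/\sqrt D-\|x\|^2/2D\big).$$
Both signed densities have negligible absolute mass outside the ball. By the Fact, $(1+g_0)Q_{D,0}$ is therefore within $\mathcal O(d^{-R/2})$ of the required law. In particular $\int g_0\,dQ_{D,0}=\mathcal O(d^{-R/2})$, and we subtract this mean to obtain $g$.

(b) For $R$ large, replacing $Q_{D,\lambda s}$ by $q_{D,\lambda s}$ changes the expectation by $\mathcal O(d^{-k})$. This follows from the Fact, the Cauchy–Schwarz inequality and the boundedness of all moments. The law of $\xi+Z/\sqrt D$ is then replaced by the signed density
$$\int q_{D,\lambda s}(z-x/\sqrt D)\,\mu_s(dx).$$
By Taylor's formula in $x$, replacing $\mu_s$ by $\bar\mu$ changes this density by $\mathcal O(d^{-k/2})$ in every polynomially weighted $L^1$ norm. Equation (4) and dominated convergence conclude. ∎

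In the next two proofs, every conditional moment of an averaged feature or of a layer output, given the shape, is bounded by a power of $d$. Irregular degrees therefore contribute negligibly to all expectations.

**Proof of Proposition 2.** Let $h=f(\sqrt d\,AX)$ and $\varsigma^2=\operatorname{Var}f(G)$. For $0\le l\le k-2$, set
$$V^l=d^{l/2}\big(A^lh-\mathbb E(A^lh)_o\big),\qquad m_l=\mathbb E[s_oV_o^l].$$
Then $\mathbb E[V_o^l\mid s_o]=s_om_l$.

We first compute $m_l$. Given the shape and $s_j$, the variable $h_j$ is independent of $s_o$, and $\mathbb E[s_os_j]=\lambda^{|j|}$. On a regular shape, Lemma 2(b) gives, uniformly in $|j|\le l$,
$$\mathbb E[s_oh_j\mid\text{shape}]=\lambda^{|j|}d^{1-k/2}\big(\lambda\,\mathbb E[f(G)\psi(G)]+o(1)\big).$$
The weights $(A^l)_{oj}$ sum to one, and put mass $1-\mathcal O(1/d)$ at depth $l$. Hence
$$m_l=d^{(l+2-k)/2}\big(\lambda^{l+1}\,\mathbb E[f(G)\psi(G)]+o(1)\big).\tag{5}$$

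We now show by induction that $V_o^l$ is bounded in $L^4$ and that $\operatorname{Var}(V_o^l\mid s_o)\to\varsigma^2$. For $l=0$, this is the central limit theorem with convergence of moments. For $l\le k-3$, we have
$$V_o^{l+1}=\frac{\sqrt d}{D_o+1}\sum_{c\text{ child of }o}V_c^l+\Big(\frac{\sqrt d\,V_o^l}{D_o+1}-\mathbb E\frac{\sqrt d\,V_o^l}{D_o+1}\Big).$$
The term in parentheses is $\mathcal O(d^{-1/2})$ in $L^4$. Given $s_o$ and $D_o$, the $V_c^l$ are i.i.d. They have bounded fourth moments, variance tending to $\varsigma^2$, and mean $s_o\lambda m_l$, which is $\mathcal O(d^{-1/2})$ by (5).

It follows that $V_o^{l+1}$ is bounded in $L^4$. By Lyapunov's theorem, $V_o^{l+1}-s_o\lambda\sqrt d\,m_l\Rightarrow N(0,\varsigma^2)$ given $s_o$. The variance converges by uniform integrability, which completes the induction. The case $l=k-3$, together with (5), is the claim. ∎

**Proof of Proposition 3.** For a child $j$ of $o$, set $\eta_j=\sqrt d\,S_j/(D_j+2)$, and let $b=\mathbb Ef(\eta_j)$. We have $\sqrt d\,(AX)_j=\eta_j+\sqrt d\,X_o/(D_j+2)$, so
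$$f\big(\sqrt d\,(AX)_j\big)=f(\eta_j)+d^{-1/2}f'(\eta_j)X_o+r_j,\qquad\mathbb E\|r_j\|=o(d^{-1/2}).$$
The self-loop at the root contributes $\mathcal O(d^{-1/2})$ in probability to the quantity of interest. Up to a term that tends to $0$ in probability, this quantity is therefore
$$\frac{\sqrt d}{D_o+1}\sum_j\big(f(\eta_j)-b\big)+\Big(\frac1{D_o+1}\sum_jf'(\eta_j)\Big)X_o .$$
Given $s_o$ and $D_o$, the $\eta_j$ are i.i.d. and independent of $X_o$. They converge in law to $G$, with all their moments. By Lemma 2(b),
$$\mathbb E[f(\eta_j)-b\mid s_o]=s_o\lambda\,d^{1-k/2}\big(\lambda\,\mathbb E[f(G)\psi(G)]+o(1)\big).$$
We conclude with the central limit theorem for the first sum and the law of large numbers for the second. For $f(z)=z$, we have $b=0$ because both laws are centered. ∎

### 6.3 Proof of Theorem 3

Let $\operatorname{clip}(z)=(z+1)_+-(z-1)_+-1$. A *ramp* is a function $z\mapsto\operatorname{clip}(\langle w,z\rangle-a)$.

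**Lemma 3.** *For every nonzero finite signed measure $\nu$ on a Euclidean space, some ramp has a nonzero integral against $\nu$.*

*Proof.* By Fourier uniqueness, some projection $\nu_w$ of $\nu$ on a line is nonzero. The function $a\mapsto\int\operatorname{clip}(z-a)\,\nu_w(dz)$ has weak derivative $-\nu_w*\mathbf 1_{[-1,1]}$. This is nonzero, because the Fourier transform of $\mathbf 1_{[-1,1]}$ has isolated zeros. ∎

**Part 1.** We first take $L=L_*$. If $k=1$, then $(AX)_o-\lambda s_o\Delta\to0$ in probability, and one ramp of bounded slope outputs the label. For $k\ge2$, we use a statistic $Y$ that takes $L_*-1$ averages to compute.

| Case | $Y$ | Limit law $\tau_s$ given the label $s$ |
|---|---|---|
| $k=2$ | $\sqrt d\,AX$ | $N(0,I+\lambda s\Delta)$ |
| Directed, $k\ge3$ | The statistic of Proposition 2, for a ramp $f$ with $\mathbb E[f(G)\psi(G)]\ne0$ | Gaussians with opposite nonzero means |
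| Undirected, $k\ge3$ | $d\,A^2X$ | $\mu_s*N(0,I)$ |

The ramp in the second row exists by Lemma 3, applied to $\psi\phi$. In each case $\tau_+\ne\tau_-$.

For a child $j$ of $o$, we can write $Y_j=Y_j'+r_j$, where $Y_j'$ depends only on the subtree of $j$ and has limit law $\tau_{s_j}$, and $r_j$ is $\mathcal O(d^{-1/2})$ in $L^1$ on regular shapes. In the directed model, take $r_j=0$. In the undirected model with $k=2$, take $r_j=\sqrt d\,X_o/(D_j+2)$. In the undirected model with $k\ge3$, take
$$r_j=\frac d{D_j+2}\big((AX)_o+(AX)_j\big),$$
and apply the computation of Proposition 3 to the subtree of $j$.

By Lemma 3, there is a ramp $f_1$ with $\beta=\frac12\int f_1\,d(\tau_+-\tau_-)\ne0$. Let $b_1=\frac12\int f_1\,d(\tau_++\tau_-)$. Given $s_o$, the $Y'_j$ are i.i.d., so
$$(Af_1(Y))_o-b_1-\lambda\beta s_o\to0\quad\text{in probability}.$$
The last map $z\mapsto\operatorname{clip}(2(z-b_1)/(\lambda\beta))$ then returns $s_o$ with probability tending to one.

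Affine maps commute with $A$. Each layer can thus be taken to be a ramp or an affine function of a single linear form, and two ReLU units implement either one. The gains in the three rows are of order $\sqrt d$, $\sqrt d\cdot d^{(k-2)/2}$ and $d$, as claimed.

It remains to add layers. Suppose that $\mathbb P(H_o\ne s_o)\to0$ on the graph, with $H$ valued in $[-1,1]$. By exchangeability of the nodes and the Cauchy–Schwarz inequality,
$$\mathbb E\,\#\{j\in\mathcal N(o):H_j\ne s_j\}=\mathbb E\big[\#\{i:o\in\mathcal N(i)\}\,\mathbf 1_{H_o\ne s_o}\big]=o(d).$$
Hence $(AH)_o-\lambda s_o\to0$ in probability. The layer $z\mapsto\operatorname{clip}(2z/\lambda)$ preserves the labels, at a constant cost in gain.

**Part 2, directed model.** Fix a regular shape and all the labels. The output $H_o^L$ is $\Lambda(A^L)_{oi}$-Lipschitz in $X_i$, and these constants sum to $\Lambda$. Apply Proposition 1(c) with $t_i=s_i$ and $t'=0$. The conditional mean of the output is within $C\Lambda d^{-(k-1)/2}$ of a number that depends only on the shape. Lemma 1 concludes. This argument also covers $L=1$ in the undirected model, since the two trees give the same computation at depth one.

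**Part 2, undirected model.** If $k=1$, the output is within $\Lambda\sum_i(A^L)_{oi}\|X_i\|$ of its value at $X=0$, which gives the claim. Now let $k\ge2$, $L\ge2$ and $m=L_*-1\in\{1,2\}$. We first find a deterministic vector $b$ such that $\varepsilon_i=\|(AH^{m-1})_i-b\|$ satisfies
$$\|\varepsilon_o\|_{L^2}\le Cd^{-m/2}\prod_{l<m}\mathrm{Lip}(\sigma_l).\tag{6}$$
For $m=1$, both laws are centered and $b=0$ works.

For $m=2$, we may assume that $\sigma_1$ is $1$-Lipschitz and vanishes at $0$. On the tree, set $h_j=\sigma_1(S_j/(D_j+2))$ for the children $j$ of $o$, and let $b=\mathbb Eh_j$. Then $\|H_j^1-h_j\|\le\|X_o\|/(D_j+2)$, which is $\mathcal O(1/d)$ in $L^2$.

Given $s_o$ and $D_o$, the $h_j$ are i.i.d., with $L^2$ norm $\mathcal O(d^{-1/2})$. Their conditional mean is within $C/d$ of $b$. To see this, apply Proposition 1(c) at height one to $\langle w,h_j\rangle$ for each unit vector $w$, and use $k\ge3$. The children therefore contribute $\mathcal O(1/d)$ in $L^2$ to $(AH^1)_o-b$, and so does the self-loop. This proves (6) on the tree. It transfers to the graph by Lemma 1 at height two, since $\varepsilon_o$ is bounded in $L^4$.

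Let $c\in[-1,1]$ be the output obtained when all the rows of $AH^{m-1}$ equal $b$. Since $A$ is stochastic,
$$|H_i^L-c|\le(A^{L-m}\varepsilon)_i\prod_{l\ge m}\mathrm{Lip}(\sigma_l).$$
On an undirected graph, the weights $w_i=1+|\mathcal N(i)|$ satisfy $\sum_iw_i(Ay)_i=\sum_iw_iy_i$ for every $y$. By exchangeability, the Cauchy–Schwarz inequality and (6),
$$\mathbb E\big[w_o|H_o^L-c|\big]\le\mathbb E[w_o\varepsilon_o]\prod_{l\ge m}\mathrm{Lip}(\sigma_l)\le Cd\,\Lambda d^{-m/2}.$$
Finally,
$$|\mathbb E[s_oH_o^L]|\le\mathbb E|H_o^L-c|\le\frac2d\,\mathbb E\big[w_o|H_o^L-c|\big]+2\,\mathbb P(w_o<d/2).$$
None of the constants depends on $L$. ∎

### 6.4 Proofs of Theorems 1 and 2

Part 3 of both theorems follows from Theorem 3. By Lemma 1, we prove the other parts on the tree. Part 1 of Theorem 2 holds because the two trees give the same computation at depth one.

**Part 1 of Theorem 1.** Fix a regular shape and all the labels. Apply Proposition 1(a) with $t_i=s_i$, $t'=0$ and $m=L$. The law of $S$ is within $Cd^{(L+1-k)/2}$ of a law that does not depend on the labels. The shape is independent of $s_o$, and the claim follows.

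**The case $k=2$, $L=1$.** Apply the Fact with $R=0$, after a linear change of variables. Given $s_o$ and a regular degree $D_o$, the law of $S_o/\sqrt{D_o}$ tends in total variation to $N(0,I+\lambda s_o\Delta)$. The term $X_o/\sqrt{D_o}$ does not matter, since translations are continuous in $L^1$. This gives the lower bound. The likelihood-ratio test between the two Gaussians, applied to $\sqrt d\,(AX)_o$, attains it.

Two critical cases remain, both with $k\ge3$: the directed model with $L=k-1$, and the undirected model with $L=2$.

**Attaining the critical errors.** In the directed model, take $f=\psi$ in Proposition 2. The limit is $N(s_o\lambda^{k-1}\|\psi\|^2,\|\psi\|^2)$, so a sign test has limiting error $\Phi(-\theta)$.

In the undirected model, use Proposition 3 with $f(z)=z$ if $k\ge4$, and with $f(z)=(z,\psi(z)/\|\psi\|)$ if $k=3$. We have $\mathbb E\nabla\psi(G)=\mathbb E[G\psi(G)]=0$. The limit is thus $\nu_{s_o}$, without its uninformative last coordinate when $k\ge4$. The two limit densities are positive, real analytic and distinct, so they agree only on a null set. Their likelihood-ratio test has limiting error $\mathcal B(\nu_+,\nu_-)\in(0,\frac12)$.

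**Optimality of the critical errors.** We argue along an arbitrary sequence of regular shapes.

*Step 1: reduction to the last generation.* For $|j|=L-1$, let $\xi_j=(S_j-X_j)/\sqrt{D_j}$. Set $x=0$ in the directed model. In the undirected model, condition on $X_o=x$. The output is then a function of $S_o$ and of the sums $S_j+x$ with $|j|=1$.

Apply Proposition 1(a) with $m=L-1$, conditionally on the labels. At a cost $\mathcal O(d^{-1/2})$ in total variation, we may give the law $\bar\mu$ to all features at depth less than $L$, except the frozen root in the undirected model. In that model, Proposition 1(b) also lets us remove $x$ from $S_o$.

After these changes, the data are a function of the variables
$$z_j=\xi_j+x/\sqrt{D_j},\qquad|j|=L-1,$$
and of a noise that is independent of the $z_j$, of the labels and of $x$. It is enough to bound the error of randomized tests based on $(z_j)$.

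*Step 2: likelihood ratios.* Let $M\sim d^{L-1}$ be the number of vertices at depth $L-1$, and let $\mathbb Q=\bigotimes_jQ_{D_j,0}$. Set $\epsilon=\mathbf 1_{L=k-1}$ and $a=\epsilon\lambda^L$. Given the labels $s_j$ at depth $L-1$, the $\xi_j$ are independent with laws $Q_{D_j,\lambda s_j}$. By Lemma 2(a), the law of $(z_j)$ is within $o(1)$ of $\mathcal R\,\mathbb Q$, where $\mathcal R=\prod_j(1+g_j(z_j))$. Each $g_j$ is centered and, uniformly in $j$ and $z$,
$$g_j(z)=M^{-1/2}\Big(\big(\langle x,z\rangle+\epsilon\lambda s_j\psi(z)\big)\mathbf 1_{\|z\|\le\log d}+o(1)\Big).\tag{7}$$

*Step 3: averaging over the hidden labels.* Condition on $s_o=s$. Let $\bar g_j$ be the average of $g_j$ over $s_j$, and let $\bar{\mathcal R}=\prod_j(1+\bar g_j(z_j))$. Then $\bar g_j$ satisfies (7) with $s_j$ replaced by $s\lambda^{L-1}$.

Let $\mathcal R'$ correspond to an independent copy $(s_j')$ of the labels, with the same root label. By (7), the convergence of the moments of $Q_{D,0}$, and the orthogonality of $\psi$ to linear functions,
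$$\mathbb E_{\mathbb Q}[\mathcal R\mathcal R']=\exp\Big(\|x\|^2+\epsilon\lambda^2\|\psi\|^2\,\frac1M\sum_js_js_j'+o(1)\Big).$$
The same formula holds when either factor is $\bar{\mathcal R}$, with the corresponding labels replaced by $s\lambda^{L-1}$.

Labels below different children of the root are independent, and only a fraction $\mathcal O(1/d)$ of the pairs lie below the same child. In all three formulas, the average in the exponent therefore tends to $\lambda^{2(L-1)}$ in probability. Expanding the square and using bounded convergence gives
$$\big\|\mathbb E_{\rm labels}\mathcal R-\bar{\mathcal R}\big\|_{L^2(\mathbb Q)}\to0 .$$
So the law of $(z_j)$ given $(s,x)$ is within $o(1)$ of $\bar{\mathcal R}\,\mathbb Q$.

*Step 4: the Gaussian limit.* Set
$$\omega=M^{-1/2}\sum_jz_j,\qquad\zeta=M^{-1/2}\sum_j\big(\psi(z_j)-\mathbb E_{\mathbb Q}\psi(z_j)\big).$$
Under $\mathbb Q$, the pair $(\omega,\zeta)$ converges in law to $\mathbb G=N(0,I)\otimes N(0,\|\psi\|^2)$. From (7) we obtain three facts:

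* The difference $\sum_j\bar g_j-\langle x,\omega\rangle-sa\zeta$ is centered, with variance $o(1)$.
* The sum $\sum_j\bar g_j^2$ tends to $\|x\|^2+a^2\|\psi\|^2$ in probability.
* The sum $\sum_j|\bar g_j|^3$ tends to $0$ uniformly.

Expanding the logarithm, we get $\bar{\mathcal R}-\mathcal E_{s,x}(\omega,\zeta)\to0$ in $\mathbb Q$-probability, where
$$\mathcal E_{s,x}(\omega,\zeta)=\exp\Big(\langle x,\omega\rangle-\tfrac12\|x\|^2+sa\zeta-\tfrac12a^2\|\psi\|^2\Big).$$

Fix an open ball $K$ in the $(\omega,\zeta)$ space. On $K$, the function $\mathcal E_{s,x}$ is bounded uniformly in $x$. Let $\varphi_s(z)$ be the probability that a given test answers $-s$, so that $\varphi_++\varphi_-=1$. Its error given $(s,x)$ is at least
$$\mathbb E_{\mathbb Q}[\varphi_s\,\mathcal E_{s,x}\mathbf 1_K]-o(1).$$
The $o(1)$ term does not depend on the test. It tends to $0$ for each $x$ and can be taken bounded in $x$.

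Set $\mathcal E_s=\mathcal E_{s,0}$ in the directed model, and $\mathcal E_s=\int\mathcal E_{s,x}\,\mu_s(dx)$ in the undirected one. These functions are continuous. Dominated convergence in $x$, followed by the convergence in law of $(\omega,\zeta)$, gives
$$\liminf\mathrm{err}_L\ge\frac12\int_K\min(\mathcal E_+,\mathcal E_-)\,d\mathbb G .$$
Let $K$ grow to the whole space. Under $\mathcal E_s\mathbb G$, the variables $\omega$ and $\zeta$ are independent, and $\zeta\sim N(sa\|\psi\|^2,\|\psi\|^2)$. The law of $\omega$ is $N(0,I)$ in the directed model and $\mu_s*N(0,I)$ in the undirected one. Since $|a|\,\|\psi\|=\epsilon\theta$, the right-hand side tends to $\Phi(-\theta)$ in the first case and to $\mathcal B(\nu_+,\nu_-)$ in the second. ∎
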